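\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pos}[1]{\left\lVert #1\right\rVert_{+}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Learning Constrained Contextual Bandits With\\
Unknown and Misspecified Constraint Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{constrained contextual bandits}, existing bounds on the \emph{positive} constraint violation, in which safe rounds do not offset unsafe ones, require the expected costs to belong to a given class. We remove this requirement. With $K$ actions, a policy class $\Pi$, and adversarial contexts and losses, our algorithm has regret $\tilde{\mathcal O}(\sqrt{KT\ln|\Pi|})$ against every feasible policy, as if there were no constraints. Given any prior $\mu$ over cost models, its positive violation is at most $\tilde{\mathcal O}(\sqrt{KT\ln|\Pi|})+\min_g\{2C(g)+\mathcal O(\sqrt{T\ln(1/\mu(g))})\}$, where $C(g)$ is the \emph{unknown} cumulative error of model $g$. Neither Slater's condition nor a bounded eluder dimension is needed. The square-root terms are optimal up to logarithms, and the constant $2$ is optimal. Against the best feasible decision of \emph{each round}, a cost misspecification $C$ adds regret $\mathcal O(C/\rho)$, where $\rho$ is the unknown Slater margin. We prove that the factor $1/\rho$ is the price of not knowing $C$, and that removing it costs violation $\Theta(C\log(C/(\rho r)))$ at regret level $r$ when misspecification dominates.
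\end{abstract}

\section{Introduction}

In a contextual bandit, a learner repeatedly sees a context, takes an action, and observes the outcome of that action only~\citep{auer2002}. Actions often have costs that must be kept below a threshold, such as the toxicity of a treatment or the share of harmful content shown to a user. Giving one patient a very mild treatment does not make up for overdosing another. The relevant metric is then the \emph{positive constraint violation}, which adds up the expected excess cost of the rounds in which there is one.

This quantity is never observed, since one noisy cost does not reveal whether its mean exceeded the threshold. Algorithms therefore rely on a model of the costs. The guarantees that we know of assume that the learner is handed a class containing the true cost function~\citep{pacchiano2021,pacchiano2024,sridharan2024}. In practice, there are several candidate classes, all of them are somewhat wrong, and the size of the error is unknown.

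Without constraints, these issues have been studied in depth. \citet{lattimore2020good} asked whether one can adapt to an unknown misspecification level, and \citet{foster2020} showed how. \citet{fkl2020} asked for model selection guarantees, and \citet{marinov2021} showed that the ideal ones are impossible. The standard adaptive methods run several algorithms and compare their \emph{observed} losses~\citep{agarwal2017,pacchiano2020}, so they do not apply to positive violation. To the best of our knowledge, the following question has remained open.
\begin{center}
\emph{Can a contextual bandit learner control both regret and positive violation\\ without knowing which cost model to use, or how wrong that model is?}
\end{center}

\subsection{Original contributions}

We answer the question affirmatively and determine the price of misspecification. Contexts and losses are adversarial, feedback is bandit, and the cost models are arbitrary. Let $B=\tilde{\mathcal O}(\sqrt{KT\ln|\Pi|})$ be the usual regret rate without constraints. Let $C(g)$ be the sum over rounds of the errors of model $g$. Thus, $C(g)\le\varepsilon T$ under uniform misspecification $\varepsilon$, and $C(g)\le n$ if $g$ is correct outside $n$ corrupted rounds.

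Our main result (Corollary~\ref{cor:main}) is an algorithm with regret at most $6B$ against every feasible policy, and with positive violation
\[
\min_{g}\Big\{2C(g)+\mathcal O\big(\sqrt{T\ln(1/\mu(g))}\big)\Big\}+\mathcal O(B\log T),
\]
where $\mu$ is any prior over the models. The regret does not depend on the models at all. The violation adapts to the best of them, with no factor of $K$ or of a dimension in front of $C(g)$. Each term is necessary, up to logarithmic factors, and the constant $2$ cannot be lowered (Theorem~\ref{thm:terms}).

We then consider the benchmark used in the literature on misspecification, namely the best decision of each round. For misspecification levels $C_\ell$ in the losses and $C$ in the costs, the same algorithm has regret $\mathcal O(B+C_\ell+C/\rho)$ and violation $\mathcal O(B\log T+C)$, without knowing $C_\ell$, $C$, or the Slater margin $\rho$ (Theorem~\ref{thm:dynamic}). When $C$ is known, the term $C/\rho$ can be removed. When it is unknown, it cannot, and a lower bound matches the whole trade-off between the two cases (Theorem~\ref{thm:frontier}).

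Our starting point is an idea of \citet{stradi2024} for tabular constrained MDPs. They feed an adversarial learner with a \emph{positive Lagrangian}, evaluate it on estimated costs, and use the fact that the penalty is exact once the multiplier is of order $1/\rho$. Two obstacles arise in our setting. Their estimates come from visit counts, while our contexts need never repeat. Moreover, they bound the violation through a lower bound on the regret, which fails for adversarial losses. In the first part of the paper, we replace counts with a forecaster, \texttt{OBF}, that is optimistic for every policy and accurate for the played one. In the second part, we design \texttt{Lag-Exp4}, which uses the positive Lagrangian to correct the decision \emph{before} playing it.

Our algorithm runs in time polynomial in the sizes of the classes, as \texttt{Exp4} does. It is not oracle-efficient, and we do not determine the optimal logarithmic factor multiplying $B$ in the violation.

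\subsection{Related works}

Policy-based algorithms for contextual bandits with knapsacks need no cost model~\citep{badanidiyuru2014,agrawal2016}, but they control only the total cost, on i.i.d.\ data. Regression-based algorithms handle general constraints under realizability~\citep{slivkins2023,guo2024,improved2026}, including with adversarial contexts~\citep{sarkar2026}.

\citet{pacchiano2021,pacchiano2024} and \citet{sridharan2024} satisfy the constraints at every round. This is stronger than small positive violation, but it takes a known safe action and a correct model class, which is linear or has bounded eluder dimension.

Without constraints, \citet{foster2020} adapt efficiently to per-round errors $\varepsilon_t$ at a cost of order $\sqrt{KT\sum_t\varepsilon_t^2}$. A square root of this kind is typical of analyses based on the square loss. For $C$ grossly wrong rounds it equals $\sqrt{KTC}$, whereas our bounds are additive in $C$.

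The closest works have no contexts. \citet{stradi2024} obtain $\tilde{\mathcal O}(\sqrt T+C)$ regret and positive violation in tabular problems, given a lower bound on $\rho$, with $C$ also counting the non-stationarity of the rewards. \citet{stradi2026} allow adversarial losses in multi-armed bandits, with regret $\tilde{\mathcal O}(\sqrt T+C\sqrt T)$ under bandit feedback. Both estimate each action's cost by its empirical mean, and neither considers function approximation or the choice of a model.

Finally, we borrow several tools. Forecasting against bettors is due to \citet{vovk2005}. \citet{noarov2023} compute forecasts that are unbiased for the decisions they induce by an inner no-regret loop, and \citet{bechavod2025} use such forecasts for constraints under full feedback. Our model bettors are sequential versions of the tests of \citet{yatracos1985}. The estimators use implicit exploration~\citep{neu2015} and a bonus in the style of \citet{auer2002}. The distance penalty comes from \citet{cutkosky2018}, and the exponentially growing multiplier from \citet{sinha2024}. The lower bounds use soft covering~\citep{wyner1975} and phases of increasing value, as in \citet{immorlica2019}.

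\section{Preliminaries}\label{sec:prelim}

For $y\in\mathbb R^m$, let $\pos{y}\coloneqq\max\{0,y_1,\dots,y_m\}$. This function is convex, subadditive, and $1$-Lipschitz in the sup norm. Let $\sigma(y)$ be either $0$ or a standard basis vector, chosen so that $\sigma(y)^\top y=\pos{y}$. Then $\sigma(y')^\top y\le\pos{y}$ for all $y,y'$. We extend a function $Y$ on a finite set linearly to distributions, $Y(p)\coloneqq\sum_\pi p(\pi)Y(\pi)$, and identify an element with its point mass. We write $[z]^+\coloneqq\max\{0,z\}$, $\one$ for the all-ones vector, and $\TV$ for total variation distance.

\subsection{Constrained contextual bandits}

There are $K\ge2$ actions, $m$ constraints with thresholds $\alpha\in[0,1]^m$, and a class $\Pi$ of $N$ policies. A policy maps each context $x$ to a distribution $\pi(\cdot|x)$ over actions. At round $t$, an adversary who knows the past, and may randomize, selects a distribution $\mathcal D_t$ over triples $(x,\ell,c)$. Here $\ell(a)\in[0,1]$ is the loss and $c(a)\in[0,1]^m$ is the cost vector of action $a$. The expected loss and cost of a policy are
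\[
L_t(\pi)\coloneqq\E_{\mathcal D_t}\sum_a\pi(a|x)\ell(a),\qquad
G_t(\pi)\coloneqq\E_{\mathcal D_t}\sum_a\pi(a|x)c(a).
\]
The learner does not know $\mathcal D_t$. It has a finite set $\cG$ of cost models and a prior $\mu$ on $\cG$ with full support. A round proceeds as in Algorithm~\ref{alg:protocol}.

\begin{algorithm}[H]
\caption{Interaction at round $t$}\label{alg:protocol}
\begin{algorithmic}[1]
\State The adversary selects $\mathcal D_t$
\State Each model $g\in\cG$ reveals a prediction $g_t\in[0,1]^{\Pi\times m}$ of $G_t$
\State The learner selects $p_t\in\Delta(\Pi)$
\State $(x_t,\ell_t,c_t)\sim\mathcal D_t$ is drawn, and the learner sees $x_t$\label{line:draw}
\State The learner plays $a_t\sim P_t\coloneqq\sum_\pi p_t(\pi)\pi(\cdot|x_t)$ and observes $\ell_t(a_t)$ and $c_t(a_t)$
\end{algorithmic}
\end{algorithm}

We write $\E_t$ for the expectation conditional on everything that precedes Line~\ref{line:draw} of round $t$.

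\subsection{Constraint models and misspecification}\label{sec:models}

The \emph{misspecification} of a model is
\[
C(g)\coloneqq\sum_{t\in[T]}\max_{\pi\in\Pi}\lVert G_t(\pi)-g_t(\pi)\rVert_\infty .
\]
Our results hold however the predictions are produced. When a model is a function $g(x,a)\in[0,1]^m$, the protocol includes the two usual kinds of constraints.

With \emph{stage-wise constraints}, the adversary picks $x_t$ and shows it in advance, so that $\mathcal D_t$ is concentrated on that context. We set $g_t(\pi)=\sum_a\pi(a|x_t)g(x_t,a)$. If $\bar\ell_t(a)$ and $\bar c_t(a)$ denote the mean loss and cost, then $C(g)\le\sum_t\max_a\lVert\bar c_t(a)-g(x_t,a)\rVert_\infty$.

With \emph{population constraints}, every $\mathcal D_t$ has the same unknown context marginal. We let $g_t(\pi)$ be the average of $\sum_a\pi(a|x_\tau)g(x_\tau,a)$ over $\tau<t$, with $g_1=0$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all $g\in\cG$ satisfy
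\[
C(g)\le\sum_t\E_x\max_a\big\lVert\E_{\mathcal D_t}[c(a)|x]-g(x,a)\big\rVert_\infty+1+\sqrt{2T\ln\tfrac{2mNT}{\delta\mu(g)}} .
\]

\subsection{Performance metrics}

The \emph{regret} against $\pi\in\Pi$ and the \emph{positive constraint violation} are
\[
R_T(\pi)\coloneqq\sum_{t\in[T]}\big(L_t(p_t)-L_t(\pi)\big),\qquad
V_T\coloneqq\sum_{t\in[T]}\pos{G_t(p_t)-\alpha}.
\]
The maximum over constraints is inside the sum, so $V_T$ bounds the positive violation of each constraint. For $\rho\in[0,1]$, the \emph{shortfall} of a policy at margin $\rho$ is
\[
S_\rho(\pi)\coloneqq\sum_{t\in[T]}\pos{G_t(\pi)-\alpha+\rho\one}.
\]
It is nondecreasing in $\rho$. A policy is \emph{feasible} if $S_0(\pi)=0$. Slater's condition with margin $\rho$ says that $S_\rho(\pi^\circ)=0$ for some $\pi^\circ$. We do not assume it. When $\rho=0$, we read $z/\rho$ as $+\infty$ for $z>0$ and as $0$ for $z=0$.

Given a confidence level $\delta\in(0,1)$, we let
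\[
\Theta\coloneqq\{0\}\cup\{2^{-k}:0\le k\le\lceil\log_2T\rceil\},\quad
\iota\coloneqq\ln\frac{20N|\Theta|}{\delta},\quad
\gamma\coloneqq\sqrt{\frac{\iota}{KT}},\quad
B\coloneqq\sqrt{KT\iota}.
\]
In the upper bounds we assume $20B\le T$, as otherwise every learner has regret and violation $\mathcal O(B)$.

\begin{remark}[Why a model is needed]
Losses can be learned with no model, but constraints cannot. By Theorem~\ref{thm:terms}, if the costs are unrestricted, then sublinear regret forces linear positive violation even with two policies. This is different from the impossibility result of \citet{mannor2009}, which concerns benchmarks that are feasible only on average.
\end{remark}

\section{Forecasting when no model is trusted: Optimism by betting}\label{sec:forecast}

A lower confidence bound on the costs serves two purposes. It does not overestimate the cost of the benchmark, and it does not underestimate by much the cost of the played decision. In this section we obtain both properties, summed over the rounds, with no confidence set and no guess of $C(g)$.

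\subsection{\texttt{OBF}: optimistic betting forecaster}

A forecast is a matrix $Z\in[-1,1]^{\Pi\times m}$. At each round, the forecaster receives a \emph{response map}, which tells it the distribution $p\in\Delta(\Pi)$ that would be chosen under each forecast $Z$. It faces a set of bettors, indexed by $e$. Given $Z$ and $p$, bettor $e$ places a bet $A_e\in\mathbb R^{\Pi\times m}$, which we define through the linear function $Y\mapsto\langle A_e,Y\rangle$:
\begin{equation}\label{eq:bets}
\langle A_e,Y\rangle\coloneqq
\begin{cases}
\sigma\big(Z(\pi)-\alpha+\theta\one\big)^\top Y(\pi), & e=(\pi,\theta)\in\Pi\times\Theta,\\[2pt]
-\sigma\big(g_t(p)-Z(p)\big)^\top Y(p), & e=g\in\cG,\\[2pt]
-[Y(p)]_i, & e=i\in[m].
\end{cases}
\end{equation}
If the outcome is $Y$, the bet pays $\langle A_e,Z-Y\rangle$. Thus, a \emph{policy bettor} $(\pi,\theta)$ bets that the forecast for $\pi$ is too high whenever it denies $\pi$ the margin $\theta$. A \emph{model bettor} $g$ bets that the forecast for $p$ is too low whenever its model says so. A \emph{constraint bettor} $i$ always bets that the $i$-th forecast for $p$ is too low.

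The initial capitals $M_{1,e}$ of the three kinds of bettors are $1/(2N|\Theta|)$, $\mu(g)/4$, and $1/(4m)$. They sum to one. Let $\iota_e\coloneqq\ln(10/(\delta M_{1,e}))$, which equals $\iota$ for policy bettors. The betting rate is $\eta_e\coloneqq\gamma/4$ for policy bettors and $\eta_e\coloneqq\min\{\frac14,\frac12\sqrt{\iota_e/T}\}$ for the others. Since $G_t$ is not observed, bets are settled on the optimistic estimate
\begin{equation}\label{eq:Ghat}
\widehat G_t(\pi)\coloneqq\frac{\pi(a_t|x_t)}{P_t(a_t)+\gamma}\,c_t(a_t)-b_t(\pi)\one,
\qquad
b_t(\pi)\coloneqq\sum_a\frac{\gamma\,\pi(a|x_t)}{P_t(a)+\gamma}.
\end{equation}

The bets depend on the decision, which depends on the forecast. Algorithm~\ref{alg:obf} resolves this circularity by taking $J\coloneqq NmT^2$ gradient steps and playing the average response. We write $\avg_j$ for $\frac1J\sum_{j\in[J]}$.

\begin{algorithm}[H]
\caption{\texttt{OBF}, round $t$}\label{alg:obf}
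\begin{algorithmic}[1]
\Require a response map, the predictions $g_t$, the capitals $M_{t,e}$
\State $w_{t,e}\gets\eta_eM_{t,e}/\sum_{e'}\eta_{e'}M_{t,e'}$, \quad $Z_t^1\gets0$
\For{$j\in[J]$}
\State $p_t^j\gets$ response to $Z_t^j$
\State $A_{t,e}^j\gets$ the bets in Equation~\eqref{eq:bets} for $(Z_t^j,p_t^j)$
\State $Z_t^{j+1}\gets Z_t^j-\frac1T\sum_ew_{t,e}A_{t,e}^j$, with entries clipped to $[-1,1]$
\EndFor
\State Select $p_t\gets\avg_jp_t^j$ in Algorithm~\ref{alg:protocol} and build $\widehat G_t$
\State $M_{t+1,e}\gets M_{t,e}\big(1+\eta_e\phi_{t,e}(\widehat G_t)\big)$, where $\phi_{t,e}(Y)\coloneqq\avg_j\langle A_{t,e}^j,Z_t^j-Y\rangle$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees of \texttt{OBF}}

The following result is proved in Appendix~\ref{app:forecast}.

\begin{theorem}\label{thm:forecast}
For any adaptively chosen response maps, with probability at least $1-\delta/2$, the following inequalities hold for all $\pi\in\Pi$, $\theta\in\Theta$, $g\in\cG$, and $i\in[m]$:
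\begin{align}
\sum_t\avg_j\pos{Z_t^j(\pi)-\alpha+\theta\one}&\le S_\theta(\pi)+10B,\label{eq:optimism}\\
\sum_t\avg_j\pos{G_t(p_t^j)-Z_t^j(p_t^j)}&\le2C(g)+8\sqrt{T\iota_g}+2B,\label{eq:accuracy}\\
\sum_t\avg_j\big[G_t(p_t^j)-Z_t^j(p_t^j)\big]_i&\le8\sqrt{T\iota_i}+2B.\label{eq:signed}
\end{align}
\end{theorem}

The inner loop makes the combined bet almost unprofitable whatever the expected outcome is, so no bettor becomes rich. A failure of any of the three inequalities would make the corresponding bettor rich. Notice that the models do not appear in Inequality~\eqref{eq:optimism}, so wrong models cannot spoil optimism. This is why selecting among them will cost no regret.

\section{Learning when $C$ and $\rho$ are \emph{not} known: A softly projected \texttt{Exp4}}\label{sec:learn}

A feasible policy may still look infeasible to \texttt{OBF} in some rounds. If the margin is small, enforcing the forecast constraints exactly can then be expensive. We enforce them through a penalty whose weight grows as violation is spent.

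\subsection{\texttt{Lag-Exp4}: \texttt{Exp4} with a positive Lagrangian}

For a forecast $Z$, let $v_Z(p)\coloneqq\pos{Z(p)-\alpha}$ be the planned violation of $p$. Let $h_Z(p)\coloneqq v_Z(p)-\min_{p'\in\Delta(\Pi)}v_Z(p')$ be its avoidable part. Both are convex in $p$ and take values in $[0,1]$.

\begin{definition}[Soft projection]\label{def:soft}
Given $q\in\Delta(\Pi)$, $\Lambda>0$, and a forecast $Z$, a soft projection is a saddle point $(p,\zeta)$ of
\[
\min_{p\in\Delta(\Pi)}\ \max_{\zeta\in[0,1]^\Pi}\ \zeta(q)-\zeta(p)+\Lambda h_Z(p).
\]
\end{definition}

A saddle point exists and is found by solving a linear program and its dual. The inner maximum is $\TV(p,q)+\Lambda h_Z(p)$. This is the positive Lagrangian of \citet{stradi2024}, with the unknown loss replaced by the most that can be lost by playing $p$ instead of $q$. The dual variable $\zeta$ charges that amount back to the policies. It stays in $[0,1]$ however large $\Lambda$ is, so the learning rate need not depend on $\Lambda$ or on $\rho$.

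Algorithm~\ref{alg:lag} maintains exponential weights $q_t$, while its data are collected under $p_t$. With $Q_t\coloneqq\sum_\pi q_t(\pi)\pi(\cdot|x_t)$, it uses the loss estimator
\begin{equation}\label{eq:lhat}
\widehat\ell_t(\pi)\coloneqq\frac{\pi(a_t|x_t)\,\ell_t(a_t)}{\max\{P_t(a_t),Q_t(a_t)\}+\gamma}.
\end{equation}
The maximum keeps the variance under $q_t$ bounded. The bias that it causes and the loss of moving from $q_t$ to $p_t$ are together at most $\TV(p_t,q_t)$, which the soft projection already accounts for.

\begin{algorithm}[H]
\caption{\texttt{Lag-Exp4}}\label{alg:lag}
\begin{algorithmic}[1]
\Require $\delta\in(0,1)$, violation scale $W\in[1,T^2]$, regret scale $r\in[1,T]$ \quad(default: $W=20B$, $r=B$)
\State $q_1\gets$ uniform distribution on $\Pi$, \quad $\Lambda_1\gets r/W$
\For{$t\in[T]$}
\State Run round $t$ of \texttt{OBF}, responding to $Z_t^j$ with a soft projection $(p_t^j,\zeta_t^j)$ for $(q_t,\Lambda_t,Z_t^j)$
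\State $\zeta_t\gets\avg_j\zeta_t^j$, \quad $h_t\gets\avg_jh_{Z_t^j}(p_t^j)$
\State $q_{t+1}(\pi)\propto q_t(\pi)\exp\big(-\gamma(\widehat\ell_t(\pi)+\zeta_t(\pi))\big)$
\State $\Lambda_{t+1}\gets\Lambda_t(1+h_t/W)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees of \texttt{Lag-Exp4}}

All proofs for this section are in Appendix~\ref{app:learn}. We first extend the exactness of the positive Lagrangian to forecasts that satisfy Slater's condition only approximately.

\begin{lemma}\label{lem:soft}
Let $(p,\zeta)$ be a soft projection for $(q,\Lambda,Z)$. Let $\pi,\pi^\circ\in\Pi$, $\theta>0$, and $d\coloneqq\pos{Z(\pi^\circ)-\alpha+\theta\one}$. Then:
\begin{enumerate}
\item[(a)] $\Lambda h_Z(p)\le1$;
\item[(b)] $\TV(p,q)+\Lambda h_Z(p)-\zeta(q)+\zeta(\pi)\le\min\big\{\Lambda v_Z(\pi),\ (v_Z(\pi)+d)/\theta\big\}$;
\item[(c)] if $\Lambda\ge2/\theta$, then $h_Z(p)\le d$.
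\end{enumerate}
\end{lemma}

The next two theorems hold on the same event, simultaneously for all $\pi^\circ\in\Pi$ and $\rho\in[0,1]$. These two objects appear only in the analysis. We define
\[
H_\rho\coloneqq W\log_2\Big(1+\frac{\min\{T,\,8W/\rho\}}{r}\Big).
\]

\begin{theorem}\label{thm:violation}
With probability at least $1-\delta$, Algorithm~\ref{alg:lag} satisfies
\[
V_T\le\min_{g\in\cG}\Big\{2C(g)+8\sqrt{T\ln\tfrac{40}{\delta\mu(g)}}\Big\}+H_\rho+2S_\rho(\pi^\circ)+22B.
\]
Moreover, however wrong the models are,
\[
\max_{i\in[m]}\sum_t[G_t(p_t)-\alpha]_i\le8\sqrt{T\ln\tfrac{40m}{\delta}}+H_\rho+2S_\rho(\pi^\circ)+22B.
\]
\end{theorem}

Intuitively, each $W$ units of avoidable violation double the multiplier. Once the multiplier passes $4/\rho$, the penalty is exact, and violation is planned only when the forecast misjudges $\pi^\circ$. Theorem~\ref{thm:forecast} then turns planned violation into true violation.

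\begin{theorem}\label{thm:regret}
Let $\lambda\coloneqq\min\{\Lambda_{T+1},2/\rho\}$. With probability at least $1-\delta$, Algorithm~\ref{alg:lag} satisfies, for every $\pi\in\Pi$,
\begin{align*}
R_T(\pi)&\le5B+r+\lambda\big(S_0(\pi)+S_\rho(\pi^\circ)+20B-W\big)\\
&\le5B+r+\frac{2\,[S_0(\pi)+S_\rho(\pi^\circ)+20B-W]^+}{\rho}.
\end{align*}
\end{theorem}

The multiplier becomes large only after the learner has profited from violating the constraints. This profit is the negative term $-\lambda W$, and it pays for the rounds in which $\pi$ looks infeasible. Taking $\rho=0$ and a feasible $\pi^\circ$ in the two theorems gives our main result.

\begin{corollary}\label{cor:main}
Suppose that $\Pi$ contains a feasible policy. With the default parameters, with probability at least $1-\delta$, every feasible $\pi$ has $R_T(\pi)\le6B$, and
\[
V_T\le\min_{g\in\cG}\Big\{2C(g)+8\sqrt{T\ln\tfrac{40}{\delta\mu(g)}}\Big\}+20B\log_2(1+T/B)+22B.
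\]
\end{corollary}

\begin{remark}[Selecting among infinite classes]
Consider at most $T$ classes of cost functions, with sup-norm covering numbers $\mathcal N_k(\varepsilon)$ and misspecification levels $C_k$. Let $\mu$ pick uniformly a class, a scale $\varepsilon\in\Theta\setminus\{0\}$, and an element of the corresponding cover. For stage-wise constraints, Corollary~\ref{cor:main} gives
\[
V_T\le\tilde{\mathcal O}(B)+\min_{k,\varepsilon}\big\{2C_k+2\varepsilon T+8\sqrt{T\ln\mathcal N_k(\varepsilon)}\big\},
\]
and the regret is unchanged. The algorithm thus adapts to an unknown dimension, sparsity, or smoothness of the costs. The policy class stays fixed, so there is no conflict with \citet{marinov2021}.
\end{remark}

\subsection{Competing with the best decision of each round}

We now take stage-wise constraints and drop the given policy class. The benchmark becomes
\[
\mathrm{OPT}_t\coloneqq\min\{\bar\ell_t(u):u\in\Delta([K]),\ \bar c_t(u)\le\alpha\},
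\qquad
R_T^\star\coloneqq\sum_t\big(\bar\ell_t(P_t)-\mathrm{OPT}_t\big).
\]
We assume that these programs are feasible, and let $\rho\coloneqq\min_t\max_u\min_i[\alpha-\bar c_t(u)]_i\ge0$ be their margin. The learner has a finite class $\cF$ of loss functions and a finite class $\cG$ of cost functions, with unknown misspecification levels
\[
C_\ell\coloneqq\min_{f\in\cF}\sum_t\max_a|\bar\ell_t(a)-f(x_t,a)|,
\qquad
C\coloneqq\min_{g\in\cG}\sum_t\max_a\lVert\bar c_t(a)-g(x_t,a)\rVert_\infty.
\]
We run \texttt{Lag-Exp4} with the uniform prior and with the policies
\[
\pi_{f,g,\beta}(\cdot|x)\in\argmin_{u\in\Delta([K])}\big\{f(x,u)+\beta\pos{g(x,u)-\alpha}\big\},
\qquad
\pi_g(\cdot|x)\in\argmin_{u\in\Delta([K])}\max_i[g(x,u)-\alpha]_i,
\]
where $f\in\cF$, $g\in\cG$, and $\beta\in\{2^k/T^2:0\le k\le\lceil\log_2(2T^3)\rceil\}$. For this class, $B=\mathcal O\big(\sqrt{KT\ln(|\cF||\cG|\ln(T)/\delta)}\big)$.

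\begin{theorem}\label{thm:dynamic}
With probability at least $1-\delta$,
\[
V_T\le6C+H_\rho+28B,
\qquad
R_T^\star\le5B+r+2C_\ell+\frac{2\,[5C+20B-W]^+}{\rho}.
\]
\end{theorem}

With the default parameters, $R_T^\star\le6B+2C_\ell+10C/\rho$ and $V_T\le6C+\mathcal O(B\log T)$. No margin is needed when the cost model is correct, and errors in the loss model never enter the violation bound.

\begin{remark}[What if $C$ is known]\label{rem:known}
Choosing $W=5C+20B$ and $r\ge B$ gives $R_T^\star\le6r+2C_\ell$ for every margin, together with
\[
V_T=\mathcal O\Big((B+C)\log\Big(2+\frac{\min\{T,(B+C)/\rho\}}{r}\Big)\Big).
\]
\end{remark}

\section{Lower bounds: The price of misspecification}\label{sec:lower}

Our lower bounds use stage-wise constraints and oblivious adversaries. They apply to learners that may choose any distribution $P_t$ over actions. An environment is \emph{well specified} if some model in $\cG$ gives its mean costs exactly. The proofs are in Appendix~\ref{app:lower}. We start with the three terms of Corollary~\ref{cor:main}.

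\begin{theorem}\label{thm:terms}
In each case below, there are classes $\Pi$ and $\cG$ with the following property. If a learner has expected regret at most $r$ against every feasible policy in every well-specified environment, then it suffers the stated violation in some environment that has a feasible policy.
\begin{enumerate}
\item[(a)] For $m\ge2$ and $0<C\le T/4$, with $K=|\Pi|=|\cG|=2$: $\E V_T\ge2(1-\frac1m)(1-\frac rT)\,C$, in an environment with misspecification at most $C$.
\item[(b)] For an integer $n\in[16,e^T]$ and $r\le T/8$, with $K=|\Pi|=2$ and $|\cG|\le n+1$: $\E V_T\ge\frac1{23}\sqrt{T\ln n}$, in a well-specified environment.
\item[(c)] For $K\ge5$, a divisor $n$ of $T$ with $Kn\le T$, and $r\le T/8$, with $|\Pi|=|\cG|=(K-1)^n$: $\E V_T\ge\frac1{16}\sqrt{(K-1)nT}$, in a well-specified environment.
\end{enumerate}
\end{theorem}

The idea behind (a) and (b) is that a fluctuating mean can be indistinguishable from noise around a safe mean. We next turn to the per-round benchmark.

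\begin{theorem}\label{thm:frontier}
Let $\rho\in(0,1/4]$, let $n,D$ be positive integers with $nD\le T$, and set $C=n\rho$. There are singleton classes $\cF,\cG$, with $K=3$ and $m=1$, for which the following holds. Suppose that a learner has $\E R_T^\star\le r$, with $r\ge0$, in every environment with $C_\ell=0$, cost misspecification at most $C$, and margin at least $\rho$. Then, in a well-specified environment with margin $\rho$,
\[
\E V_T\ge\tfrac12DC-2^D\rho\,r .
\]
\end{theorem}

Taking $D=1$, a learner whose violation is at most $C/4$ when its model is correct has regret at least $C/(8\rho)$ at misspecification $C$. Hence the term $C/\rho$ is unavoidable for every algorithm that retains $\tilde{\mathcal O}(\sqrt T)$ violation in the well-specified case. With $n=T$, such an algorithm has \emph{linear} regret at misspecification $\tilde{\mathcal O}(\sqrt T)$ if the margin is small enough. Slater's condition is thus necessary for adaptation, although Remark~\ref{rem:known} shows that it is not necessary for learning.

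Taking $D=\lfloor\log_2(n/r)\rfloor$ gives $\E V_T=\Omega\big(C\log(C/(\rho r))\big)$ whenever $1\le r\le n/8$ and $n\log_2n\le T$. In this range, Remark~\ref{rem:known} is tight up to absolute constants for $C,r\ge B$.

\newpage
\appendix

\section*{Appendix}

The proofs are arranged in five parts.
\begin{itemize}
\item Appendix~\ref{app:events} lists the high-probability events.
\item Appendix~\ref{app:forecast} analyzes \texttt{OBF}.
\item Appendix~\ref{app:learn} analyzes \texttt{Lag-Exp4}.
\item Appendix~\ref{app:lower} proves the lower bounds.
\item Appendix~\ref{app:aux} states the standard results that we use.
\end{itemize}
Throughout, we use $\gamma\le1$, $\iota/\gamma=K\gamma T=B$, $\gamma T\le B/2$, and $\sqrt{T\iota/2}\le B/2$.

\section{Events dictionary}\label{app:events}

Let $\kappa_e\coloneqq16\eta_e$ for policy bettors and $\kappa_e\coloneqq8\eta_e+2K\gamma$ for the others. Let $U_t\coloneqq\sum_\pi q_t(\pi)\big(\widehat\ell_t(\pi)-\gamma\widehat\ell_t(\pi)^2\big)$.
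\begin{itemize}
\item \textbf{Event} $\cE_M$: $\sum_eM_{T+1,e}\le10/\delta$. It fails with probability at most $\delta/5$ (Lemma~\ref{lem:capital}).
\item \textbf{Event} $\cE_\phi$: for every $e$, $\eta_e\sum_t(\phi_{t,e}(G_t)-\kappa_e)\le\ln(M_{T+1,e}/M_{1,e})+\iota_e$. It fails with probability at most $\delta/10$ (Lemma~\ref{lem:growth}).
\item \textbf{Event} $\cE_\ell$: for every $\pi$, $\sum_t(\widehat\ell_t(\pi)-L_t(\pi))\le B$, and moreover $\sum_t(\E_tU_t-U_t)\le B/2$. It fails with probability at most $\delta/10$ (Lemma~\ref{lem:master}).
\end{itemize}
Theorem~\ref{thm:forecast} holds on $\cE_M\cap\cE_\phi$. Theorems~\ref{thm:violation}, \ref{thm:regret}, and~\ref{thm:dynamic} hold on $\cE_M\cap\cE_\phi\cap\cE_\ell$.

\section{Omitted proofs for the forecaster}\label{app:forecast}

We first record some properties of the estimate~\eqref{eq:Ghat}. We have $b_t(\pi)\in[0,1]$ and $b_t(p_t)=\sum_a\gamma P_t(a)/(P_t(a)+\gamma)\le K\gamma$. Averaging the first term of $\widehat G_t(\pi)$ over $a_t$ gives
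\[
\sum_a\pi(a|x_t)\Big(1-\frac{\gamma}{P_t(a)+\gamma}\Big)c_t(a)\in[0,1]^m .
\]
Therefore $\E_t\widehat G_t\in[-1,1]^{\Pi\times m}$ and, componentwise,
\begin{equation}\label{eq:bias}
G_t(\pi)-2\,\E_tb_t(\pi)\one\ \le\ \E_t\widehat G_t(\pi)\ \le\ G_t(\pi)-\E_tb_t(\pi)\one .
\end{equation}
The function $\phi_{t,e}$ is affine and is fixed before the draw of round $t$, so $\E_t\phi_{t,e}(\widehat G_t)=\phi_{t,e}(\E_t\widehat G_t)$. Each bet has entrywise $\ell_1$ norm at most one.

The first lemma shows that bets that are profitable against the true costs increase the capital.

\begin{lemma}\label{lem:growth}
All capitals are positive, and $\mathbb P[\cE_\phi]\ge1-\delta/10$.
\end{lemma}

\begin{proof}
Fix $t$ and $e$, and let $X\coloneqq\phi_{t,e}(\widehat G_t)$. We claim that
\begin{equation}\label{eq:moment}
\eta_eX\ge-\tfrac12
\qquad\text{and}\qquad
\E_tX-2\eta_e\E_tX^2\ge\phi_{t,e}(G_t)-\kappa_e .
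\end{equation}

\emph{Policy bettors.} Let $e=(\pi,\theta)$ and $s^j\coloneqq\sigma(Z_t^j(\pi)-\alpha+\theta\one)$. Let $s\coloneqq\avg_js^j$ and $\nu\coloneqq\lVert s\rVert_1\le1$. Then $X=X'-X''$, where
\[
X'\coloneqq\avg_j(s^j)^\top Z_t^j(\pi)+\nu b_t(\pi)\in[-1,2],
\qquad
X''\coloneqq\frac{\pi(a_t|x_t)\,s^\top c_t(a_t)}{P_t(a_t)+\gamma}\in[0,1/\gamma].
\]
Since $\eta_e=\gamma/4\le1/4$, we get $\eta_eX\ge-1/2$. Next, $s^\top c_t(a)\le\nu$ gives
\[
\E_t(X'')^2\le\nu^2\,\E_t\sum_a\frac{P_t(a)\pi(a|x_t)^2}{(P_t(a)+\gamma)^2}\le\frac{\nu}{\gamma}\,\E_tb_t(\pi).
\]
Using $X^2\le8+2(X'')^2$, we obtain $2\eta_e\E_tX^2\le16\eta_e+\nu\,\E_tb_t(\pi)$. By the upper bound in~\eqref{eq:bias}, $\E_tX\ge\phi_{t,e}(G_t)+\nu\,\E_tb_t(\pi)$. Subtracting proves~\eqref{eq:moment}.

\emph{Other bettors.} The matrix $A\coloneqq-\avg_jA_{t,e}^j$ is nonnegative, and its row $\pi$ sums to at most $\avg_jp_t^j(\pi)=p_t(\pi)$. Hence
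\[
-1\le-b_t(p_t)\le\langle A,\widehat G_t\rangle\le\frac{P_t(a_t)}{P_t(a_t)+\gamma}\le1 .
\]
As $X=\avg_j\langle A_{t,e}^j,Z_t^j\rangle+\langle A,\widehat G_t\rangle$, we have $|X|\le2$, and so $\eta_eX\ge-1/2$. By the lower bound in~\eqref{eq:bias}, $\E_tX\ge\phi_{t,e}(G_t)-2\E_tb_t(p_t)\ge\phi_{t,e}(G_t)-2K\gamma$. This proves~\eqref{eq:moment}.

The first part of~\eqref{eq:moment} shows that capitals stay positive. For $z\ge-1/2$, we have $1/(1+z)=1-z+z^2/(1+z)\le1-z+2z^2$. Thus
\[
\E_t\frac{M_{t,e}}{M_{t+1,e}}\le1-\eta_e\big(\phi_{t,e}(G_t)-\kappa_e\big)\le\exp\big(-\eta_e(\phi_{t,e}(G_t)-\kappa_e)\big).
\]
It follows that $(M_{1,e}/M_{T+1,e})\exp\big(\eta_e\sum_t(\phi_{t,e}(G_t)-\kappa_e)\big)$ has expectation at most one. By Markov's inequality, it exceeds $\exp(\iota_e)$ with probability at most $\delta M_{1,e}/10$. A union bound over $e$ completes the proof.
\end{proof}

The second lemma shows that the total capital stays small.

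\begin{lemma}\label{lem:capital}
$\mathbb P[\cE_M]\ge1-\delta/5$.
\end{lemma}

\begin{proof}
The inner loop is projected gradient descent on $[-1,1]^{\Pi\times m}$, started at $0$, with step $1/T$. Its gradients $\sum_ew_{t,e}A_{t,e}^j$ have Euclidean norm at most one. By Lemma~\ref{lem:ogd}, every $Y\in[-1,1]^{\Pi\times m}$ satisfies
\[
\sum_ew_{t,e}\phi_{t,e}(Y)\le\frac1J\Big(\frac{NmT}{2}+\frac{J}{2T}\Big)=\frac1T .
\]
Taking $Y=\E_t\widehat G_t$ and using $\eta_e\le1/4$, we get
\[
\E_t\sum_eM_{t+1,e}\le\sum_eM_{t,e}+\frac1T\sum_e\eta_eM_{t,e}\le\Big(1+\frac1{4T}\Big)\sum_eM_{t,e}.
\]
Hence $\E\sum_eM_{T+1,e}\le\exp(1/4)<2$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
On $\cE_M$, we have $\ln(M_{T+1,e}/M_{1,e})\le\iota_e$. So on $\cE_M\cap\cE_\phi$,
\[
\sum_t\phi_{t,e}(G_t)\le\frac{2\iota_e}{\eta_e}+\kappa_eT\qquad\text{for every }e.
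\]
For policy bettors, the right-hand side is $8B+4\gamma T\le10B$. For the other bettors, it equals $8\sqrt{T\iota_e}+2B$ if $\iota_e\le T/4$. If $\iota_e>T/4$, that bound holds anyway, because $\sum_t\phi_{t,e}(G_t)\le2T\le4\sqrt{T\iota_e}$. For $e=i$, this is Inequality~\eqref{eq:signed}.

For $e=(\pi,\theta)$, let $s\coloneqq\sigma(Z_t^j(\pi)-\alpha+\theta\one)$. Then
\begin{align*}
\pos{Z_t^j(\pi)-\alpha+\theta\one}
&=s^\top\big(Z_t^j(\pi)-G_t(\pi)\big)+s^\top\big(G_t(\pi)-\alpha+\theta\one\big)\\
&\le\langle A_{t,e}^j,Z_t^j-G_t\rangle+\pos{G_t(\pi)-\alpha+\theta\one}.
\end{align*}
Averaging over $j$ and summing over $t$ gives Inequality~\eqref{eq:optimism}.

For $e=g$, let $y\coloneqq G_t(p_t^j)-Z_t^j(p_t^j)$ and $y'\coloneqq g_t(p_t^j)-Z_t^j(p_t^j)$. We have $\lVert y-y'\rVert_\infty\le\varepsilon_t$, where $\varepsilon_t$ is the $t$-th term of $C(g)$. Thus
\[
\pos{y}\le\sigma(y')^\top y'+\varepsilon_t\le\sigma(y')^\top y+2\varepsilon_t=\langle A_{t,e}^j,Z_t^j-G_t\rangle+2\varepsilon_t .
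\]
Averaging and summing gives Inequality~\eqref{eq:accuracy}.
\end{proof}

\section{Omitted proofs when $C$ and $\rho$ are \emph{not} known}\label{app:learn}

\subsection{The soft projection and its multiplier}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
We drop the subscript $Z$. For distributions $u,u'$, we have $\max_{\zeta'\in[0,1]^\Pi}\{\zeta'(u)-\zeta'(u')\}=\TV(u,u')$. So the saddle point property says that, for all $p'\in\Delta(\Pi)$,
\begin{equation}\label{eq:saddle}
\TV(p,q)+\Lambda h(p)=\zeta(q)-\zeta(p)+\Lambda h(p)\le\zeta(q)-\zeta(p')+\Lambda h(p').
\end{equation}
Choosing $p'$ with $h(p')=0$ proves (a).

We use the following construction when $d<\theta$. For $u\in\Delta(\Pi)$, let
\[
\beta_u\coloneqq\frac{v(u)}{v(u)+\theta-d},\qquad u^\sharp\coloneqq(1-\beta_u)u+\beta_u\pi^\circ .
\]
Every component of $Z(\pi^\circ)-\alpha$ is at most $d-\theta$. So every component of $Z(u^\sharp)-\alpha$ is at most $(1-\beta_u)v(u)-\beta_u(\theta-d)=0$. Hence $v(u^\sharp)=0$, which implies $h=v$. Also, $\TV(u,u^\sharp)\le\beta_u$.

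By~\eqref{eq:saddle}, the left-hand side of (b) is at most $\TV(\pi,p')+\Lambda h(p')$ for every $p'$. The choice $p'=\pi$ gives the first bound. If $d\ge\theta$, any $p'$ with $h(p')=0$ gives the bound $1\le d/\theta$. If $d<\theta$, the choice $p'=\pi^\sharp$ gives
\[
\beta_\pi\le\frac{v(\pi)+d}{v(\pi)+\theta}\le\frac{v(\pi)+d}{\theta}.
\]

For (c), if $d\ge\theta/2$, then (a) gives $h(p)\le1/\Lambda\le\theta/2\le d$. Otherwise, \eqref{eq:saddle} with $p'=p^\sharp$ gives $\Lambda h(p)\le\zeta(p)-\zeta(p^\sharp)\le\beta_p\le h(p)/(\theta-d)$. Since $1/(\theta-d)<2/\theta\le\Lambda$, this forces $h(p)=0$.
\end{proof}

\begin{lemma}\label{lem:multiplier}
The multipliers satisfy $\Lambda_t\le\Lambda_{t+1}\le2\Lambda_t$ and
\[
\sum_{t\in[T]}\Lambda_th_t=W\Lambda_{T+1}-r,\qquad
\Lambda_{T+1}\le\frac{r+T}{W}\le2T,\qquad
\sum_{t<\tau}h_t\le W\log_2\frac{\Lambda_\tau}{\Lambda_1}\quad\text{for }\tau\le T+1.
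\]
\end{lemma}

\begin{proof}
The first claim follows from $h_t/W\in[0,1]$. The identity follows by summing $\Lambda_th_t=W(\Lambda_{t+1}-\Lambda_t)$. Lemma~\ref{lem:soft}(a) gives $\Lambda_th_t\le1$, which bounds $\Lambda_{T+1}$. The last claim follows from $z\le\log_2(1+z)$ on $[0,1]$.
\end{proof}

\subsection{Preliminary results}

\begin{lemma}\label{lem:master}
We have $\mathbb P[\cE_\ell]\ge1-\delta/10$. On $\cE_\ell$, every $\pi\in\Pi$ satisfies
\[
R_T(\pi)\le5B+\sum_t\big(\TV(p_t,q_t)-\zeta_t(q_t)+\zeta_t(\pi)\big).
\]
\end{lemma}

\begin{proof}
For $y\in[0,1]$ and $P>0$, convexity and the inequality $\exp(z)\le1/(1-z)$ for $z<1$ give
\[
\exp\Big(\frac{\gamma y}{P+\gamma}\Big)-1\le y\Big(\exp\Big(\frac{\gamma}{P+\gamma}\Big)-1\Big)\le\frac{\gamma y}{P}.
\]
Applying this with $y=\pi(a_t|x_t)\ell_t(a_t)$ and $P=P_t(a_t)$ yields $\E_t\exp(\gamma\widehat\ell_t(\pi))\le1+\gamma L_t(\pi)\le\exp(\gamma L_t(\pi))$. By Markov's inequality, $\sum_t(\widehat\ell_t(\pi)-L_t(\pi))$ exceeds $\iota/\gamma=B$ with probability at most $\exp(-\iota)$.

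Next, $U_t\in[0,1]$, because $\gamma\widehat\ell_t(\pi)\le1$ and $\widehat\ell_t(q_t)\le1$. By the Azuma--Hoeffding inequality, $\sum_t(\E_tU_t-U_t)$ exceeds $\sqrt{T\iota/2}\le B/2$ with probability at most $\exp(-\iota)$. The total failure probability is at most $(N+1)\exp(-\iota)\le\delta/10$.

We now bound $\E_tU_t$ from below. Condition also on $(x_t,\ell_t)$, and let $\Gamma(a)\coloneqq\max\{P_t(a),Q_t(a)\}+\gamma$. Since $\Gamma(a)-Q_t(a)=[P_t(a)-Q_t(a)]^++\gamma$ and $P_t(a)\le\Gamma(a)$, the mean of $\widehat\ell_t(q_t)$ over $a_t$ is
\[
\sum_aP_t(a)\ell_t(a)\frac{Q_t(a)}{\Gamma(a)}\ \ge\ \sum_aP_t(a)\ell_t(a)-\TV(P_t,Q_t)-K\gamma .
\]
Moreover, $\TV(P_t,Q_t)\le\TV(p_t,q_t)$. The mean of $\sum_\pi q_t(\pi)\widehat\ell_t(\pi)^2$ is at most $\sum_aP_t(a)Q_t(a)/\Gamma(a)^2\le K$. Hence
\begin{equation}\label{eq:U}
L_t(p_t)\le\E_tU_t+\TV(p_t,q_t)+2K\gamma .
\end{equation}

Finally, apply Lemma~\ref{lem:hedge} to the losses $\widehat\ell_t+\zeta_t$, whose squares are at most $2\widehat\ell_t^{\,2}+2$. This gives
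\[
\sum_tU_t\le\sum_t\big(\widehat\ell_t(\pi)-\zeta_t(q_t)+\zeta_t(\pi)\big)+\frac{\ln N}{\gamma}+\gamma T .
\]
We sum~\eqref{eq:U} over $t$ and use this inequality together with $\cE_\ell$. The additive terms total at most $2K\gamma T+B/2+\iota/\gamma+\gamma T+B\le5B$.
\end{proof}

\subsection{Main results}

We work on $\cE_M\cap\cE_\phi\cap\cE_\ell$ and fix $\pi^\circ$ and $\rho$. We write $v_t^j$ and $h_t^j$ for the functions associated with $Z_t^j$. Inequality~\eqref{eq:optimism} with $\theta=0$ gives
\begin{equation}\label{eq:vsum}
\sum_t\avg_jv_t^j(\pi)\le S_0(\pi)+10B\qquad\text{for all }\pi\in\Pi.
\end{equation}
If $\rho>1/T$, there is a threshold $\theta\in\Theta\cap(\rho/2,\rho]$. In that case we let $d_t^j\coloneqq\lVert Z_t^j(\pi^\circ)-\alpha+\theta\one\rVert_+$, and Inequality~\eqref{eq:optimism} gives
\begin{equation}\label{eq:dsum}
\sum_t\avg_jd_t^j\le S_\rho(\pi^\circ)+10B .
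\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:violation}]
Let $\tau$ be the first round $t\in[T]$ with $\Lambda_t\ge4/\rho$, or $T+1$ if there is none. By Lemma~\ref{lem:multiplier}, $\Lambda_\tau/\Lambda_1\le1+T/r$. Moreover, either $\tau=1$ or $\Lambda_\tau\le2\Lambda_{\tau-1}\le8/\rho$. Hence $\Lambda_\tau/\Lambda_1\le1+\min\{T,8W/\rho\}/r$, and so $\sum_{t<\tau}h_t\le H_\rho$.

If $\tau\le T$, then $4/\rho\le\Lambda_\tau\le2T$, so $\theta$ is defined. For $t\ge\tau$, we have $\Lambda_t\ge4/\rho\ge2/\theta$. Lemma~\ref{lem:soft}(c) and~\eqref{eq:dsum} then give $\sum_{t\ge\tau}h_t\le S_\rho(\pi^\circ)+10B$.

Since $v_t^j(p_t^j)\le h_t^j(p_t^j)+v_t^j(\pi^\circ)$, these two bounds and~\eqref{eq:vsum} yield
\[
\sum_t\avg_jv_t^j(p_t^j)\le H_\rho+2S_\rho(\pi^\circ)+20B .
\]
By convexity and subadditivity,
\[
\pos{G_t(p_t)-\alpha}\le\avg_jv_t^j(p_t^j)+\avg_j\pos{G_t(p_t^j)-Z_t^j(p_t^j)} .
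\]
Summing over $t$ and applying~\eqref{eq:accuracy} proves the first claim. Similarly,
\[
[G_t(p_t)-\alpha]_i\le\avg_jv_t^j(p_t^j)+\avg_j\big[G_t(p_t^j)-Z_t^j(p_t^j)\big]_i,
\]
and~\eqref{eq:signed} proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $\Psi_t^j$ be the left-hand side of Lemma~\ref{lem:soft}(b) for the soft projection $(p_t^j,\zeta_t^j)$. By convexity, $\TV(p_t,q_t)\le\avg_j\TV(p_t^j,q_t)$. Lemmas~\ref{lem:master} and~\ref{lem:multiplier} therefore give
\[
R_T(\pi)\le5B+\sum_t\avg_j\Psi_t^j-\sum_t\Lambda_th_t\le5B+r+\sum_t\avg_j\Psi_t^j-\lambda W .
\]
It remains to show that $\sum_t\avg_j\Psi_t^j\le\lambda(S_0(\pi)+S_\rho(\pi^\circ)+20B)$.

If $\lambda=\Lambda_{T+1}$, then Lemma~\ref{lem:soft}(b) gives $\Psi_t^j\le\lambda v_t^j(\pi)$, and~\eqref{eq:vsum} suffices. Otherwise, $\lambda=2/\rho<\Lambda_{T+1}\le2T$. Then $\theta$ is defined and $1/\theta\le\lambda$. Lemma~\ref{lem:soft}(b) gives $\Psi_t^j\le\lambda(v_t^j(\pi)+d_t^j)$, and we conclude by~\eqref{eq:vsum} and~\eqref{eq:dsum}.
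\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
Let $f$ and $g$ attain $C_\ell$ and $C$, with per-round errors $\varepsilon_t'$ and $\varepsilon_t$. Take $\pi^\circ=\pi_g$. At round $t$, some distribution has margin at least $\rho$ under $\bar c_t$, and hence at least $\rho-\varepsilon_t$ under $g$. So $\pi_g$ has margin at least $\rho-\varepsilon_t$ under $g$, and at least $\rho-2\varepsilon_t$ under $\bar c_t$. Thus $S_\rho(\pi^\circ)\le2C$. We also have $C(g)\le C$ and $\iota_g\le\iota$, so $8\sqrt{T\iota_g}\le6B$. The violation bound now follows from Theorem~\ref{thm:violation}.

The number $\lambda$ in Theorem~\ref{thm:regret} lies in $[T^{-2},2T]$, so the grid contains some $\beta\in[\lambda,2\lambda]$. Let $\pi=\pi_{f,g,\beta}$, let $u=\pi(\cdot|x_t)$, and let $u^\star$ attain $\mathrm{OPT}_t$. Then
\begin{align*}
\bar\ell_t(u)+\lambda\pos{\bar c_t(u)-\alpha}
&\le f(x_t,u)+\beta\pos{g(x_t,u)-\alpha}+\varepsilon_t'+\lambda\varepsilon_t\\
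&\le f(x_t,u^\star)+\beta\pos{g(x_t,u^\star)-\alpha}+\varepsilon_t'+\lambda\varepsilon_t\\
&\le\mathrm{OPT}_t+2\varepsilon_t'+3\lambda\varepsilon_t .
\end{align*}
Summing gives $\sum_tL_t(\pi)+\lambda S_0(\pi)\le\sum_t\mathrm{OPT}_t+2C_\ell+3\lambda C$. Theorem~\ref{thm:regret} holds for all policies at once, so it applies to $\pi$ and yields
\[
R_T^\star\le5B+r+2C_\ell+\lambda(5C+20B-W).
\]
The claim follows from $0<\lambda\le2/\rho$.
\end{proof}

\section{Omitted proofs of the lower bounds}\label{app:lower}

In all the constructions, every threshold is $1/2$ and losses are deterministic. When an environment is defined using coin flips of the adversary, the bound also holds for some fixed outcome of those flips.

\begin{proof}[Proof of Theorem~\ref{thm:terms}]
In every case, action $1$ has loss $1$ and all its costs equal $1/2$. The other actions have loss $0$. In (a) and (b), $\Pi$ consists of the two constant policies, and $u_t\coloneqq P_t(2)$.

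\textbf{(a)} There is one context. Let $\varepsilon\coloneqq C/T$, and let $I_1,\dots,I_T$ be independent and uniform on $[m]$. The $i$-th cost of action $2$ at round $t$ is
\[
\tfrac12-\tfrac{2\varepsilon}{m}+2\varepsilon\,\mathbb I(i=I_t)\in[0,1].
\]
In the first environment, $I_t$ is part of the draw from $\mathcal D_t$, so all mean costs are $1/2$. In the second, the adversary draws $I_t$ privately, and $\mathcal D_t$ is a point mass. The observations have the same law in both. The two models are correct on action $1$. On action $2$, they predict $\frac12\one$ and $(\frac12-\frac{2\varepsilon}{m}+\varepsilon)\one$, respectively.

The first environment is well specified, and action $2$ is feasible in it. So $\E\sum_tu_t\ge T-r$. In the second environment, the second model has error $\varepsilon$ in every round, and $V_T=2\varepsilon(1-1/m)\sum_tu_t$. This proves the claim.

\textbf{(b)} Let $m=1$, $x_t=t$, and $\Delta\coloneqq\sqrt{\ln n/(8T)}<1/2$. Action $2$ has independent Bernoulli costs. Under the null model, their mean is $1/2$. Under the model indexed by $\omega\in\{\pm1\}^T$, their mean at round $t$ is $1/2+\Delta\omega_t$. The class $\cG$ consists of the null model and those indexed by a list $\Omega=(\omega^1,\dots,\omega^n)$.

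Encode the costs of action $2$ as $y\in\{\pm1\}^T$. Let $\mathbb P_0$ be the uniform law, and let $\mathbb P_\Omega$ be the law of $y$ when $\omega$ is uniform on the list. The likelihood ratio is $\frac1n\sum_k\prod_t(1+2\Delta\omega_t^ky_t)$, so
\[
\chi^2(\mathbb P_\Omega\Vert\mathbb P_0)=\frac1{n^2}\sum_{k,k'}\prod_t\big(1+4\Delta^2\omega_t^k\omega_t^{k'}\big)-1 .
\]
Draw the entries of $\Omega$ independently and uniformly. The expectation of this expression is $((1+4\Delta^2)^T-1)/n\le n^{-1/2}$. Since $\TV\le\frac12\sqrt{\chi^2}$, we get $\E_\Omega\TV(\mathbb P_\Omega,\mathbb P_0)\le\frac12n^{-1/4}\le\frac14$. Let $N_+$ be the average number of plus signs in an element of the list, so that $\E_\Omega N_+=T/2$. We can then fix a list with
\[
N_+-T\cdot\TV(\mathbb P_\Omega,\mathbb P_0)\ge T/4 .
\]

Under the null model, action $2$ is feasible, so $\E\sum_t(1-u_t)\le r$. Under $\mathbb P_\Omega$, this expectation is therefore at most $r+T\cdot\TV(\mathbb P_\Omega,\mathbb P_0)$. Under model $\omega$,
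\[
V_T=\Delta\sum_{t:\,\omega_t=1}u_t\ge\Delta\Big(|\{t:\omega_t=1\}|-\sum_t(1-u_t)\Big).
\]
Averaging over the list gives $\E V_T\ge\Delta(T/4-r)\ge\Delta T/8\ge\frac1{23}\sqrt{T\ln n}$.

\textbf{(c)} Let $m=1$, $k\coloneqq K-1$, $\tau\coloneqq T/n$, and $\Delta\coloneqq\frac14\sqrt{k/(2\tau)}<1/2$. Each of $n$ contexts appears for one block of $\tau$ consecutive rounds. In each context, one of the $k$ zero-loss actions is \emph{good}, with Bernoulli cost of mean $1/2$. The others are \emph{bad}, with Bernoulli cost of mean $1/2+\Delta$. For each assignment of good actions, $\cG$ contains the corresponding model and $\Pi$ contains the policy that plays them. We draw the assignment uniformly.

Fix a block and the history before it. Let $N_a$ count the plays of $a$ in the block. Let $\E_a$ refer to the case in which $a$ is good, and $\E_0$ to the case in which all $k$ actions are bad. The KL divergence of $\mathrm{Ber}(1/2+\Delta)$ from $\mathrm{Ber}(1/2)$ is at most $4\Delta^2$. By Lemma~\ref{lem:kl} and Jensen's inequality,
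\[
\frac1k\sum_{a\ne1}\E_aN_a\le\frac1k\sum_{a\ne1}\Big(\E_0N_a+\tau\sqrt{2\Delta^2\,\E_0N_a}\Big)\le\frac\tau k+\tau\Delta\sqrt{\frac{2\tau}{k}}\le\frac\tau2 .
\]
So good actions are played at most $T/2$ times in expectation. Action $1$ is played at most $r$ times in expectation, by the regret bound. Hence $\E V_T\ge\Delta(T/2-r)\ge\frac38\Delta T\ge\frac1{16}\sqrt{knT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
The contexts are $0,1,\dots,D$, and costs are Bernoulli. The single loss function and the single cost function are as follows. In context $0$, all losses and costs are zero. In context $k\ge1$, action $1$ has loss $2^{k-D}$ and mean cost $1/2-\rho$, while actions $2$ and $3$ have loss $0$ and mean cost $1/2+\rho$.

Environment $E_0$ is well specified. It shows contexts $1,\dots,D$ in order, each for a phase of $n$ rounds, and then context $0$. Let $u_t\coloneqq P_t(2)+P_t(3)$. The expected violation of phase $k$ in $E_0$ is
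\[
\nu_k\coloneqq\E_0\sum_{t\in\text{phase }k}[\rho(2u_t-1)]^+,
\]
and $\E_0V_T=\sum_k\nu_k$.

For $k\in[D]$, environment $E_k$ agrees with $E_0$ before phase $k$. In each round of phase $k$, a private fair coin gives mean cost $1/2$ to one of actions $2$ and $3$, and mean cost $1/2+2\rho$ to the other. After phase $k$, the context is $0$. This environment has $C_\ell=0$, cost misspecification $n\rho=C$, and margin $\rho$. Up to the end of phase $k$, the observations have the same law as in $E_0$.

In $E_k$, we have $\mathrm{OPT}_t=2^{l-D}/2$ in each phase $l<k$, and $\mathrm{OPT}_t=0$ in phase $k$. The loss of the learner in a round of phase $l\le k$ is
\[
2^{l-D}(1-u_t)\ge2^{l-D}\Big(\frac12-\frac{[\rho(2u_t-1)]^+}{2\rho}\Big).
\]
Rounds with context $0$ contribute no regret. Therefore
\[
r\ge2^{k-D}\,\frac n2-\sum_{l\le k}2^{l-D}\frac{\nu_l}{2\rho},
\qquad\text{that is,}\qquad
\sum_{l\le k}2^{l-k}\nu_l\ge C-2^{D-k+1}\rho\,r .
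\]
Summing over $k\in[D]$ gives $2\,\E_0V_T\ge DC-2^{D+1}\rho\,r$.
\end{proof}

\section{Auxiliary lemmas from existing works}\label{app:aux}

\begin{lemma}[\citealp{zinkevich2003}]\label{lem:ogd}
Let $Z^{j+1}$ be the Euclidean projection of $Z^j-\beta\nabla^j$ onto a closed convex set containing $Z^1$, where $\beta>0$ and the vectors $\nabla^j$ are arbitrary. For every $Y$ in the set,
\[
\sum_{j\in[J]}\langle\nabla^j,Z^j-Y\rangle\le\frac{\lVert Z^1-Y\rVert_2^2}{2\beta}+\frac\beta2\sum_{j\in[J]}\lVert\nabla^j\rVert_2^2 .
\]
\end{lemma}

\begin{lemma}[\citealp{bubeck2012}, proof of Theorem 3.1]\label{lem:hedge}
Let $y_1,\dots,y_T$ be arbitrary nonnegative vectors indexed by a set of size $N$, and let $q_t(\pi)\propto\exp(-\gamma\sum_{\tau<t}y_\tau(\pi))$. For every $\pi$,
\[
\sum_t\big(y_t(q_t)-y_t(\pi)\big)\le\frac{\ln N}{\gamma}+\frac\gamma2\sum_t\sum_{\pi'}q_t(\pi')y_t(\pi')^2 .
\]
\end{lemma}

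\begin{lemma}[\citealp{lattimore2020book}, Lemma 15.1, with Pinsker's inequality]\label{lem:kl}
Run a learner for $\tau$ rounds on two stochastic bandit instances that differ only in the distribution of action $a$, which is $\mathcal Q_0$ in the first and $\mathcal Q_1$ in the second. The number $N_a$ of plays of $a$ satisfies
\[
\E_1N_a\le\E_0N_a+\tau\sqrt{\tfrac12\,\E_0[N_a]\,\mathrm{KL}(\mathcal Q_0\Vert\mathcal Q_1)} .
\]
\end{lemma}

\end{document}
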